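# Range Subgraph Counting with Pure Privacy and Down Sensitivity in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A range subgraph query asks how many copies of a fixed pattern $H$ lie among the vertices whose $d$-dimensional attributes belong to a box. Known pure edge-private algorithms for constant $d$ have error $\varepsilon^{-1}\log^{3d+1/2}n$ times the *global* sensitivity of the count. We replace the global sensitivity by the *down* sensitivity of the input, which is the largest number of copies destroyed by one deletion. Our algorithm is $\varepsilon$-differentially private on all graphs, works for both edge and node privacy, and runs in expected polynomial time for every $d$. For constant $d$, its error is $O(\varepsilon^{-1}\log^{2d+1}n)$ times the down sensitivity, which is down-neighborhood optimal on every graph up to a polylogarithmic factor. We also prove nearly matching worst-case lower bounds under edge privacy. For constant $\varepsilon$, the optimal error is $n^{o(1)}$ times the global sensitivity when $d=o(\log n)$, and $n^{1\pm o(1)}\sqrt d$ times it when $d=\omega(\log n)$ and $d\le n$.

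## 1 Introduction

Counts of small patterns, such as triangles and stars, are basic summaries of a network. Analysts often want these counts for many subpopulations, such as every age bracket in every region. The following problem models this task.

**Definition 1.1 (Range subgraph counting).** Fix a connected pattern $H$ with $k\ge2$ vertices. The input is a graph $G$ on $V=[n]$, public attributes $\mathbf a:V\to\mathbb R^d$, and a set $Q$ of axis-parallel boxes. Let $G_q$ be the subgraph induced by $V_q=\{v:\mathbf a(v)\in q\}$. The task is to estimate $f_H(G_q)$ for all $q\in Q$, where $f_H$ counts the subgraphs isomorphic to $H$, called *occurrences*.

We treat the two usual notions of graph privacy together. A *unit* is a vertex pair under edge privacy and a vertex under node privacy. For a set $S$ of units, $G-S$ is obtained by deleting the edges in $S$, or the edges incident to $S$, respectively.

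**Definition 1.2 (Differential privacy).** Two graphs are *neighbors* if one is obtained from the other by deleting a unit. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(G)\in B]\le e^\varepsilon\Pr[\mathcal A(G')\in B]+\delta$ for all neighbors $G,G'$ and events $B$. The case $\delta=0$ is *pure* DP, or $\varepsilon$-DP.

Rewiring a vertex takes two such steps, so that version of node privacy follows by halving $\varepsilon$.

The private problem was introduced in the manuscript *Differentially Private Range Subgraph Counting* (Anonymous). Its main theorem gives pure edge privacy with error $O(\mathrm{GS}\cdot d\log^{3d+1/2}n/\varepsilon)$, where $\mathrm{GS}=\Theta(n^{k-2})$ is the global sensitivity of $f_H$. It closes by asking for better instance-dependent bounds and for useful bounds when $d=\Omega(\log n)$.

The strongest results we know are in the later paper of the same title by Chen, Bai and Peng (2026). For constant $d$, their pure bound still scales with $\mathrm{GS}$. Their approximate-DP bound scales with $\widetilde{\mathrm{HS}}(G)$, a private upper estimate of the local sensitivity $\mathrm{LS}(G)$. For large $d$ they use randomized response.

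**Our Contribution.** For an integer $t\ge1$, define the *down sensitivity*
$$\mathrm{DS}_t(G)=\max_{|S|\le t}\big(f_H(G)-f_H(G-S)\big),\qquad \mathrm{DS}(G)=\mathrm{DS}_1(G).$$
Then $\mathrm{DS}(G)\le\mathrm{LS}(G)\le\mathrm{GS}$. Put
$$r=\frac{\ln n}{\varepsilon},\qquad \Delta(G)=\frac{r}{\lceil r\rceil}\,\mathrm{DS}_{\lceil r\rceil}(G),\qquad h=\lceil k\log_2n\rceil,\qquad \Gamma=\sum_{i=0}^{2d}\binom hi .$$
Note that $\Delta(G)\le \mathrm{DS}(G)\ln n/\varepsilon$. Throughout, hidden constants depend only on $H$, and $n$ is at least a constant depending on $H$.

**Theorem 1 (Pure DP with down sensitivity).** *For every $\varepsilon>0$ and $d\ge1$, under edge or node privacy, there is an $\varepsilon$-DP algorithm whose answers on every graph $G$ satisfy*
$$\max_{q\in Q}\big|\widetilde f_H(G_q)-f_H(G_q)\big|=O\Big(\min\Big\{\sqrt d\,\Gamma\,\Delta(G),\ \sqrt{f_H(G)\,\Delta(G)\,d\log n}\Big\}\Big)$$
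*with probability at least $1-1/n$. Its expected running time is polynomial in $n$, $d$, $|Q|$ and $\varepsilon+1/\varepsilon$.*

The table compares the bounds for constant $d$ and $\varepsilon\le1$.

| Result | Privacy | Error |
|---|---|---|
| Anonymous, Thm. 1; Chen, Bai and Peng, Thm. 3.3 | pure, edge | $\mathrm{GS}\cdot\log^{3d+1/2}n/\varepsilon$ |
| Chen, Bai and Peng, Thm. 1.3 | $\delta=n^{-\Theta(1)}$, edge | $\widetilde{\mathrm{HS}}(G)\cdot\log^{2d+1}n/\varepsilon$ |
| **Theorem 1** | **pure, edge or node** | $\mathrm{DS}(G)\cdot\log^{2d+1}n/\varepsilon$ |

The gain over both earlier rows can be polynomial. Let $H$ be a triangle, and let $G$ be the disjoint union of $K_{2,n/2-2}$ and $n/6$ triangles. Then $\mathrm{LS}(G)=n/2-2$, so both earlier bounds exceed the count itself. Since $\mathrm{DS}(G)=1$, our error is polylogarithmic.

For constant $d$ and $\varepsilon\le1$, little more can be gained on any graph. No private algorithm beats our bound by more than a factor $O(\log^{2d+1}n)$ on all graphs obtained from $G$ by at most $\lceil1/\varepsilon\rceil$ deletions. This holds even if the algorithm is tailored to $G$ and answers only the query containing all vertices (Proposition 4.1).

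Theorem 1 also addresses the question about dimension. For $d\le\log_2n$ we have $\Gamma\le(eh/2d)^{2d}$, which is $n^{o(1)}$ whenever $d=o(\log n)$. For every $d$, the error is $o(f_H(G))$ once $f_H(G)=\omega(\Delta(G)\,d\log n)$. In the worst case under edge privacy, the two terms of the minimum are at most
$$\frac{\mathrm{GS}\log n}{\varepsilon}\cdot O\Big(\frac{\log n}{d}\Big)^{2d}\quad(d\le\log_2n)\qquad\text{and}\qquad O\Big(\mathrm{GS}\cdot n\sqrt{d/\varepsilon}\,\log n\Big).\tag{1}$$
Our second theorem shows that each is close to optimal in its own range.

**Theorem 2 (Dependence on the dimension).** *There are constants $c,C>0$ such that the following holds for $n^{-1/2}\le\varepsilon\le1$ and $\delta\le c\varepsilon$. Suppose an $(\varepsilon,\delta)$-edge-DP algorithm has error at most $\alpha$ with probability at least $1-1/n$ on every instance with $n$ vertices and dimension $d$.*

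*(a) If $d\le(\ln n)/10$, then $\alpha=\Omega\big(\frac{\mathrm{GS}}{\varepsilon}\big(\frac{\ln n}{10d}\big)^{2d}\big)$.*

*(b) If $C\log n\le d\le n$, then $\alpha=\Omega\big(\mathrm{GS}\cdot n^{1-C/\log(d/\log n)}\sqrt{d/\varepsilon}\big)$.*

Part (a) matches (1) up to a factor $2^{O(d)}\log n$. Part (b) matches it up to $n^{o(1)}$ when $d=\omega(\log n)$, and up to $O(\log n)$ when $d=n^{\Omega(1)}$.

For constant $\varepsilon$, the lower bounds of Chen, Bai and Peng are $\mathrm{GS}$ times the following factors: $\log^{d-1}n$ for constant $d$, $2^{\Omega(d)}$ for $d=O(\log n)$, $n^{\Omega(1)}$ for $d=\Omega(\log n)$, and $n$ for sufficiently large $d$. Unlike ours, those bounds allow constant failure probability and any constant $\delta<1/2$.

**Technical Overview.** A natural plan is to truncate the occurrences so that every unit carries weight at most $\tau\approx\mathrm{DS}(G)$, and then add noise scaled to $\tau$. This works for a single count, because the *value* of the truncation linear program is stable. Range queries need the *solution vector*, and an optimal solution need not be stable.

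We never try to stabilize that vector. Instead, we score each possible output by maximizing a penalized log-likelihood over all fractional truncations. This score has low sensitivity on every graph. The key inequality, Lemma 3.4, says that any two truncations are close in terms of their deletion costs. It implies that the exponentiated score is dominated by an explicit mixture centered at one optimal truncation. We then use rejection sampling from that mixture. The unstable center cancels from the output distribution, and the same domination proves accuracy.

### 1.1 Related Work

**Instance-dependent subgraph counting.** Down sensitivity and linear-programming truncation go back to Chen and Zhou (2013) and Kasiviswanathan et al. (2013). Fang et al. (2022) and Dong et al. (2024) obtain down-neighborhood optimality for one count. Programs with fractional deletion variables, and their use for choosing a threshold, appear in Dong et al. (2023; 2024). Our first step follows that approach.

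For many queries, Dong et al. (2023) bound the $\ell_2$ error by a down sensitivity, and Ghazi et al. (2023) run multiplicative weights on joins with residual sensitivity. Both use approximate DP. Borgs et al. (2018) extend any pure-DP algorithm from a subset of inputs to all inputs, without an efficiency guarantee. Other extension methods treat degree distributions (Raskhodnikova and Smith, 2015), degree-bounded graphs (Aden-Ali et al., 2026), and block models (Chen, Sridharan and Steurer, 2026). The last of these also uses a dominating distribution.

**Pure DP for linear queries.** Fitzsimons (2026) uses a penalized likelihood envelope, a Maurey-type argument, and a selection-only version of private multiplicative weights (Hardt and Rothblum, 2010). Zou (2026) obtains an efficient algorithm from a coordinatewise curvature bound and a sparse input perturbation. We borrow these ideas in Definition 3.1 and Lemmas 3.2(b) and 3.5. Chen and Peng (2026) give a pure-DP approximation of a Gaussian linear release.

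Applied to the vector of occurrences, these linear methods can improve logarithmic factors, but they pay for $\mathrm{GS}$. Our contribution is the envelope over truncations and its sampler, which remove that cost.

## 2 Preliminaries

Let $U$ be the set of occurrences of $H$ in $K_n$, so $|U|\le n^k-1$. Let $U_G\subseteq U$ be those present in $G$, with indicator vector $\mathbf 1_G$. We write $e\in C$ when the unit $e$ belongs to the occurrence $C$. Under both privacy notions,
$$U_{G-S}=\{C\in U_G: C\text{ contains no unit of }S\}.\tag{2}$$
Thus $\mathrm{DS}_t(G)$ is the largest number of occurrences that $t$ units can hit. It is monotone in $G$ and in $t$, subadditive in $t$, and at most $f_H(G)$. In particular $\Delta(G)\le f_H(G)$.

Let $\chi_q\in\{0,1\}^U$ indicate the occurrences whose vertices all lie in $V_q$. Then $f_H(G_q)=\langle\chi_q,\mathbf 1_G\rangle$. After merging queries with equal $V_q$ and discarding empty ones, we may assume $1\le|Q|\le n^{2d}$.

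**Fact 2.1 (see Dwork and Roth, 2014).**

1. Adding $\mathrm{Lap}(b/\varepsilon)$ to a function of sensitivity $b$ is $\varepsilon$-DP. Also $\Pr[|\mathrm{Lap}(b)|>tb]=e^{-t}$.
2. If every loss $\ell_j$ has sensitivity 1, then drawing $j$ with probability proportional to $e^{-\varepsilon\ell_j/2}$ is $\varepsilon$-DP.
3. Privacy parameters add under adaptive composition and are preserved by post-processing.
4. An $(\varepsilon,\delta)$-DP algorithm is $(t\varepsilon,te^{t\varepsilon}\delta)$-DP for inputs at distance at most $t$.

As usual for continuous noise, we assume exact real arithmetic and exact sampling of standard one-dimensional distributions.

## 3 DP Range Subgraph Counting with Down Sensitivity

### 3.1 The algorithm

The algorithm has three steps.

1. Privately choose a load threshold $\tau$ and a bound $F$ on the truncated count.
2. Use $\tau$ and $F$ to choose a family of output distributions.
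3. Sample from the envelope of this family and decode the answers.

**Fractional truncations.** For an integer $\tau\ge0$, let $P_\tau(G)$ be the polytope of pairs $(w,z)$ with the following constraints. There is a weight $w_C\in[0,1]$ for each $C\in U$ and a deletion variable $z_e\in[0,1]$ for each unit $e$. Writing $z(C)=\sum_{e\in C}z_e$, we require
$$w_C=0\ \ (C\notin U_G),\qquad w_C+z(C)\ge1\ \ (C\in U_G),\qquad \sum_{C\ni e}w_C\le\tau\ \ (\text{all }e).$$
The polytope contains $(\mathbf 0,\mathbf 1)$. Define
$$\rho_\tau(G)=\min_{P_\tau(G)}\|z\|_1,\qquad f^\tau(G)=\max_{P_\tau(G)}\|w\|_1 .$$
Let $(w^*,z^*)$ be a minimizer for $\rho_\tau(G)$, chosen by any deterministic rule.

> **Algorithm 1** THRESHOLD$(G,\varepsilon)$
>
> 1. For $0\le j\le h$, let $\tau_j=2^j-1$ and $\ell_j=\max\{0,\ \rho_{\tau_j}(G)-17r,\ 17r-\rho_{\tau_{j-1}}(G)\}$. The last term is omitted when $j=0$.
> 2. Draw $j$ with probability proportional to $e^{-\varepsilon\ell_j/8}$ and set $\tau=\tau_j$. If $\tau=0$, return $(0,0)$.
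> 3. Let $F=f^\tau(G)+8r\tau+\mathrm{Lap}(4\tau/\varepsilon)$, clipped to $[0,n^k]$. Return $(\tau,F)$.

**Flat families.** Given $\tau\ge1$, set
$$\theta=\frac{\varepsilon}{12\tau},\qquad\Lambda=(k+8)\ln n,\qquad s=\frac{2\Lambda}{\theta},\qquad\kappa=\frac{\theta}{s}=\frac{\theta^2}{2\Lambda},\qquad\lambda=\ln(2n^8|Q|).$$

**Definition 3.1.** Let $(p_x)_{x\in\mathbb R^U}$ be probability densities with respect to a common measure on a space $\mathcal Y$, and write $L_y(x)=\ln p_x(y)$. The family is *flat* if every $L_y$ is nonpositive, concave and twice continuously differentiable, with $\partial^2L_y/\partial x_C^2\ge-\kappa$ for all $C$. We also require polynomial-time procedures for sampling $p_x$ and evaluating $L_y$ and its gradient.

The following lemma is proved in Appendix A.

**Lemma 3.2.** *For each case below there are a flat family and a polynomial-time decoder, depending only on $\tau$, $F$ and public data, with this property. With probability at least $1-n^{-8}$ over $y\sim p_x$, the decoder estimates all values $\langle\chi_q,x\rangle$, $q\in Q$, within the stated error.*

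*(a) Error $\alpha_1=2\Gamma\sqrt{\lambda\Lambda}/\theta$, for every $x\in\mathbb R^U$.*

*(b) Error $\alpha_2=4\sqrt{F\lambda\Lambda/\theta}$, for every $x\ge0$ with $\|x\|_1\le F$.*

**The envelope.** For a flat family, define
$$\Phi_G(y)=\max\big\{L_y(x)-\theta\|x-w\|_1-2\theta\tau\|z\|_1:\ x\in\mathbb R^U,\ (w,z)\in P_\tau(G)\big\}.\tag{3}$$
The choice $(x,w,z)=(w^*,w^*,z^*)$ gives
$$\Phi_G(y)\ge L_y(w^*)-2\theta\tau\rho_\tau(G).\tag{4}$$
Since $L_y\le0$, we may restrict (3) to the bounded region $\theta\|x-w\|_1\le|L_y(w^*)|+2\theta\tau\rho_\tau(G)+1$. The objective is concave. Hence the ellipsoid method (Grötschel et al., 1988) deterministically finds, in polynomial time, a feasible point $(x,w,z)$ whose value $\widehat\Phi_G(y)$ satisfies
$$\Phi_G(y)-\min\{1,\varepsilon/12\}\le\widehat\Phi_G(y)\le\Phi_G(y).\tag{5}$$

We round this point as follows. Start with $u=x-w^*$ and visit the coordinates in a fixed order. Replace $u_C$ by whichever of $s\lfloor u_C/s\rfloor$ and $s\lceil u_C/s\rceil$ makes $L_y(w^*+u)-\frac\theta2|u_C|$ larger, breaking ties downward. Call the final vector $\xi_G(y)\in(s\mathbb Z)^U$.

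Let $\nu(\xi)=e^{-\theta\|\xi\|_1/2}/Z$ be a probability distribution on $(s\mathbb Z)^U$. Its coordinates are independent two-sided geometric variables, and
$$1\le Z=\Big(\frac{1+e^{-\Lambda}}{1-e^{-\Lambda}}\Big)^{|U|}\le1+4n^{-8}.\tag{6}$$

> **Algorithm 2** SAMPLE$(G,\tau,(p_x))$
>
> Compute $w^*$. Repeat the following steps until a value is returned.
>
> 1. With probability $n^{-8}$, return $\bot$.
> 2. Draw $\xi\sim\nu$ and then $y\sim p_{w^*+\xi}$. Compute $\widehat\Phi_G(y)$ and $\xi_G(y)$.
> 3. If $\xi=\xi_G(y)$, return $y$ with probability $\exp\big(\widehat\Phi_G(y)-L_y(w^*+\xi)+\frac\theta2\|\xi\|_1\big)$.

Random stopping, as in Step 1, is a device of Liu and Talwar (2019).

> **Algorithm 3** QUERY$(G,H,Q,\varepsilon)$
>
> 1. Obtain $(\tau,F)$ from Algorithm 1. If $\tau=0$, answer 0 to every query and stop.
> 2. Choose the family in Lemma 3.2 with the smaller of $\alpha_1$ and $\alpha_2$.
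> 3. Run Algorithm 2 and decode its output. On $\bot$, answer 0 to every query.

### 3.2 The analysis

We begin with two properties of the polytope.

**Lemma 3.3.** *For fixed $\tau$, a fixed flat family and fixed $y$, the quantities $\rho_\tau(G)$, $f^\tau(G)$ and $\Phi_G(y)$ have sensitivity at most $1$, $\tau$ and $\varepsilon/6$, respectively.*

*Proof.* Let $G'=G-\{e\}$. Take $(w,z)\in P_\tau(G)$ and set $w_C=0$ for all $C\ni e$. By (2), the result lies in $P_\tau(G')$. The vector $w$ moves by at most $\tau$ in $\ell_1$, and $z$ is unchanged.

Conversely, take $(w,z)\in P_\tau(G')$ and set $z_e=1$. The result lies in $P_\tau(G)$. The norm $\|z\|_1$ grows by at most 1, and $w$ is unchanged.

Applying these two maps to optimal points proves all three claims, since $2\theta\tau=\varepsilon/6$. ∎

**Lemma 3.4.** *Any $(w,z),(w',z')\in P_\tau(G)$ satisfy $\|w-w'\|_1\le\tau(\|z\|_1+\|z'\|_1)$.*

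*Proof.* For $C\in U_G$ we have $(w_C-w'_C)_+\le w_C(1-w'_C)\le w_C\,z'(C)$. Summing gives
$$\sum_C(w_C-w'_C)_+\le\sum_ez'_e\sum_{C\ni e}w_C\le\tau\|z'\|_1 .$$
Exchange the two points and add the two inequalities. ∎

The next lemma shows that the acceptance probability in Algorithm 2 is at most 1.

**Lemma 3.5.** *For every $G$ and $y$, the vector $\xi=\xi_G(y)$ satisfies $\widehat\Phi_G(y)\le L_y(w^*+\xi)-\frac\theta2\|\xi\|_1$.*

*Proof.* Let $(x,w,z)$ be the computed point. Since $\|z^*\|_1\le\|z\|_1$, Lemma 3.4 gives $\|w-w^*\|_1\le2\tau\|z\|_1$. By the triangle inequality,
$$\widehat\Phi_G(y)\le L_y(x)-\theta\|x-w^*\|_1.\tag{7}$$

Consider the rounding step at coordinate $C$, from $u$ to $u'$. For the analysis, choose $u'_C$ randomly from the two candidates with mean $u_C$. The candidates do not have opposite signs. Therefore $\mathbb E|u'_C|=|u_C|$ and $\operatorname{Var}(u'_C)\le s|u_C|$. Taylor's theorem and flatness give
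$$\mathbb E\,L_y(w^*+u')\ge L_y(w^*+u)-\tfrac{\kappa s}2|u_C|=L_y(w^*+u)-\tfrac\theta2|u_C|.$$
The candidate chosen by the algorithm is at least as good as the average, so it satisfies
$$L_y(w^*+u')-\tfrac\theta2|u'_C|\ge L_y(w^*+u)-\theta|u_C|.$$
Summing over the coordinates yields $L_y(w^*+\xi)-\frac\theta2\|\xi\|_1\ge L_y(x)-\theta\|x-w^*\|_1$. Combine this with (7). ∎

**Privacy.** We now compute the exact output distribution.

**Lemma 3.6.** *Algorithm 3 is $\varepsilon$-DP.*

*Proof.* By Lemma 3.3 and Fact 2.1, releasing $\tau$ costs $\varepsilon/4$ and releasing $F$ costs another $\varepsilon/4$. Fix their values, with $\tau\ge1$. This fixes the flat family.

Let $M_G(B)$ be the probability that one execution of Steps 2–3 of Algorithm 2 returns a point of $B\subseteq\mathcal Y$. For each $y$, only $\xi=\xi_G(y)$ contributes. By Lemma 3.5, the density of $M_G$ at $y$ is
$$\frac{e^{-\theta\|\xi\|_1/2}}{Z}\cdot e^{L_y(w^*+\xi)}\cdot e^{\widehat\Phi_G(y)-L_y(w^*+\xi)+\theta\|\xi\|_1/2}=\frac{e^{\widehat\Phi_G(y)}}{Z}.\tag{8}$$
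The constant $Z$ does not depend on $G$. By Lemma 3.3 and (5), this density changes by a factor of at most $e^{\varepsilon/6+\varepsilon/12}=e^{\varepsilon/4}$ between neighbors.

Put $\omega=n^{-8}$. Summing over rounds, the output of Algorithm 2 satisfies
$$\Pr[B]=\frac{(1-\omega)M_G(B)}{\omega+(1-\omega)M_G(\mathcal Y)},\qquad\Pr[\bot]=\frac{\omega}{\omega+(1-\omega)M_G(\mathcal Y)}.\tag{9}$$
Each numerator and denominator changes by a factor of at most $e^{\varepsilon/4}$. So Algorithm 2 is $\varepsilon/2$-DP, and composition finishes the proof. ∎

**Utility.** We first show that the threshold is small and that little is truncated.

**Lemma 3.7.** *With probability at least $1-(h+2)n^{-2}$, the output of Algorithm 1 satisfies all of the following.*

1. *$\rho_\tau(G)\le33r$ and $r\tau\le2\Delta(G)$.*
2. *$\|\mathbf 1_G-w^*\|_1\le66\Delta(G)$.*
3. *$\|w^*\|_1\le F\le33f_H(G)$.*

*Proof.* Write $\bar r=\lceil r\rceil$.

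*Part 1.* Since $\tau_h\ge|U|$, we have $\rho_{\tau_h}(G)=0$. The first $j$ with $\rho_{\tau_j}(G)\le17r$ has loss zero. Hence the chosen index has loss below $16r$, except with probability at most $(h+1)e^{-2\varepsilon r}=(h+1)n^{-2}$. On this event $\rho_\tau(G)\le33r$. Moreover, either $j=0$, so that $r\tau=0$, or $\rho_{\tau_{j-1}}(G)>r$.

In the second case, let $S$ be any set of at most $\bar r-1<r$ units. The pair $(\mathbf 1_{G-S},\mathbf 1_S)$ cannot belong to $P_{\tau_{j-1}}(G)$, and only a load constraint can fail. So some unit lies in at least $\tau_{j-1}+1=2^{j-1}$ occurrences of $G-S$. Deleting such units greedily for $\bar r$ steps gives $\mathrm{DS}_{\bar r}(G)\ge\bar r\,2^{j-1}\ge\bar r\tau/2$. This is the claim $r\tau\le2\Delta(G)$.

*Part 2.* Let $c=33r/\bar r$ and $z'=z^*/c$, so $\|z'\|_1\le\bar r$. Make $\bar r$ independent draws. Each draw selects unit $e$ with probability $z'_e/\bar r$, and selects nothing with the remaining probability. An occurrence $C$ is hit with probability at least $1-e^{-z'(C)}\ge\frac12\min\{1,z'(C)\}$. Therefore
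$$\sum_{C\in U_G}\min\{1,z'(C)\}\le2\,\mathrm{DS}_{\bar r}(G).$$
For $C\in U_G$ we also have
$$1-w^*_C\le\min\{1,cz'(C)\}\le c\min\{1,z'(C)\}.$$
The last step is clear if $c\ge1$. If $c<1$, it holds because then $\bar r=1$ and $z'(C)\le1$. Summing gives $\|\mathbf 1_G-w^*\|_1\le2c\,\mathrm{DS}_{\bar r}(G)=66\Delta(G)$.

*Part 3.* This is trivial for $\tau=0$. Otherwise the Laplace noise has magnitude at most $8r\tau$, except with probability $n^{-2}$. Then
$$\|w^*\|_1\le f^\tau(G)\le F\le f_H(G)+16r\tau\le33f_H(G),$$
by Part 1 and $\Delta(G)\le f_H(G)$. ∎

**Lemma 3.8.** *Suppose $\rho_\tau(G)\le33r$, and let $B\subseteq\mathcal Y$ have probability at most $n^{-8}$ under $p_{w^*}$. Then Algorithm 2 returns $\bot$ or a point of $B$ with probability at most $18n^{-5/2}$.*

*Proof.* By (6), $\nu(\xi\ne0)\le4n^{-8}$. A returned point must first be proposed, so $M_G(B)\le5n^{-8}$.

Next, $2\theta\tau\rho_\tau(G)\le\frac{11}2\ln n$. By (4), (5) and (8), the density of $M_G$ is at least $n^{-11/2}p_{w^*}(y)/(eZ)$. Hence $M_G(\mathcal Y)\ge n^{-11/2}/3$.

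The denominator in (9) is at least $M_G(\mathcal Y)$. The probability in question is therefore at most $6n^{-8}\cdot3n^{11/2}$. ∎

*Proof of Theorem 1.* Privacy is Lemma 3.6. Every program has polynomial size, and Algorithm 2 takes at most $n^8$ rounds in expectation. This gives the running time.

For accuracy, fix $(\tau,F)$ satisfying Lemma 3.7. If $\tau=0$, then $w^*=0$ and the error is at most $66\Delta(G)$. Otherwise, apply Lemma 3.8 to the set of outputs on which the decoder of Lemma 3.2 fails for $x=w^*$. Since $|\langle\chi_q,\mathbf 1_G-w^*\rangle|\le66\Delta(G)$, the error is at most
$$66\Delta(G)+\min\{\alpha_1,\alpha_2\}.$$
The total failure probability is at most $(h+2)n^{-2}+18n^{-5/2}\le1/n$.

Finally, $\Lambda/\theta=12(k+8)r\tau=O(\Delta(G))$ and $\lambda=O(d\log n)$. Hence
$$\alpha_1=2\Gamma\sqrt{\lambda/\Lambda}\cdot\frac\Lambda\theta=O\big(\sqrt d\,\Gamma\Delta(G)\big),\qquad\alpha_2=O\Big(\sqrt{f_H(G)\Delta(G)\,d\log n}\Big).$$
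Both bounds absorb $66\Delta(G)$, because $\Gamma\ge1$ and $\Delta(G)\le f_H(G)$. ∎

**Remark 3.9.** The explicit factors $d$ in Theorem 1 come only from $\lambda$, so they may be replaced by $\log_n(n|Q|)$. For constant $\varepsilon$, the randomized-response algorithm of Chen, Bai and Peng has error $O(\mathrm{GS}\cdot n\sqrt{\log(n|Q|)})$. Our second bound exceeds this by at most a factor $O(\sqrt{\log n})$, and is polynomially smaller whenever $f_H(G)\le n^{k-\Omega(1)}$.

## 4 Lower Bounds

### 4.1 A bound at every graph

The following two-point argument is standard (see Dong et al., 2024).

**Proposition 4.1.** *Let $\varepsilon\le1$, $\delta\le\varepsilon/100$ and $t=\lceil1/\varepsilon\rceil$. For every $G$ and every $(\varepsilon,\delta)$-DP estimator of $f_H$, there is a set $S$ of at most $t$ units such that the error on $G-S$ is at least $\mathrm{DS}_t(G)/2$ with probability at least $1/10$.*

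*Proof.* Suppose this fails both for $S=\emptyset$ and for a set $S$ attaining $\mathrm{DS}_t(G)$. Consider the event that the output is at distance less than $\mathrm{DS}_t(G)/2$ from $f_H(G)$. It has probability above $0.9$ on $G$ and below $0.1$ on $G-S$. Since $t\varepsilon\le2$, Fact 2.1(4) gives $0.9<e^2(0.1+0.02)$, which is false. ∎

Every subgraph $G'$ of $G$ has $\Delta(G')\le\lceil\ln n\rceil\,\mathrm{DS}_t(G)$. So on all these graphs, the bound of Theorem 1 is within a factor $O(\sqrt d\,\Gamma\log n)$ of this lower bound.

### 4.2 Proof of Theorem 2

Let $m=\lfloor n/k\rfloor$ and $g=\lfloor1/\varepsilon\rfloor$. Take finite sets $X,Y\subset\mathbb R_{\ge0}^d$ with $|X|\le m$ and $|Y|\le m/g$. Let $A$ be the matrix whose rows are the indicators of the distinct sets
$$\{u\in X:u\le\bar u\}\times\{v\in Y:v\le\bar v\},\qquad\bar u,\bar v\in\mathbb R^d_{\ge0}.$$

**Lemma 4.2.** *Under the hypotheses of Theorem 2, there are a constant $c_0=c_0(k)>0$ and a random vector $\psi\in[-1,1]^{X\times Y}$ such that*
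$$\big(\mathbb E\|A\psi\|_\infty^2\big)^{1/2}\le\frac{2^{k+1}\alpha}{g\,m^{k-2}}+O(n^{-1/2}).\tag{10}$$
*Moreover, $\Sigma=\mathbb E\,\psi\psi^\top$ is invertible, with $\Sigma_{ii}\ge c_0$ and $(\Sigma^{-1})_{ii}\le1/c_0$ for all $i$.*

*Proof.* Label $H$ by $[k]$ so that $12$ is an edge. Form vertex classes $W_1=X$, $W_2=Y\times[g]$, and $W_3,\dots,W_k$ of size $m$. Remaining vertices are isolated. Give $u\in W_1$ the attribute $u$, give $(v,j)\in W_2$ the attribute $-v$, and place all other vertices at the origin. The queries are the boxes $\prod_i[-\bar v_i,\bar u_i]$, one for each row of $A$.

For every edge $ij\ne12$ of $H$, join $W_i$ and $W_j$ completely. Draw $\beta\in\{0,1\}^{X\times Y}$ uniformly, and join $u$ to all $g$ copies of $v$ exactly when $\beta_{uv}=1$. A set with one vertex from each class spans one occurrence if its bit is 1. Otherwise it has too few edges to span any. So the numbers of such occurrences in the query boxes form the vector $g\,m^{k-2}A\beta$.

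For $I\subseteq[k]$, let $G^I$ keep only the edges among the classes indexed by $I$. Inclusion–exclusion gives
$$g\,m^{k-2}(A\beta)_q=\sum_{I\subseteq[k]}(-1)^{k-|I|}f_H\big((G^I)_q\big).$$
Run the algorithm nine times on each $G^I$ and substitute the coordinatewise medians into this identity. Clip the resulting estimate $O$ of $A\beta$ to $[0,n^2]$ in each coordinate. Its error is at most $\alpha'=2^k\alpha/(g\,m^{k-2})$, except with probability $2^k\binom95n^{-5}$. Thus $\mathbb E\|A\beta-O\|_\infty^2\le\alpha'^2+O(1/n)$.

Set $\psi=\beta-\mathbb E[\beta\mid O]$. Then $A\psi=(A\beta-O)-\mathbb E[A\beta-O\mid O]$, and Jensen's inequality gives (10).

One bit controls $g$ edges, and there are $K=9\cdot2^k$ runs. If $\delta\le\varepsilon/(6K)$, Fact 2.1 shows that $O$ is $(K,1/2)$-DP with respect to one bit. Consider any guess of $\beta_i$ from $O$ and the other bits, and let $e_0,e_1$ be its error probabilities given $\beta_i=0,1$. Privacy gives $1-e_0\le e^Ke_1+\frac12$ and the symmetric inequality. Hence $e_0+e_1\ge1/(1+e^K)$. By rounding, every real-valued predictor of $\beta_i$ has mean squared error at least $c_0=1/(8(1+e^K))$.

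If a vector $x$ has $x_i=1$, then $\langle x,\psi\rangle$ is $\beta_i$ minus such a predictor. By scaling, $x^\top\Sigma x\ge c_0x_i^2$ for all $x$ and $i$. So $\Sigma$ is positive definite and $\Sigma_{ii}\ge c_0$. Taking $x$ to be the $i$-th column of $\Sigma^{-1}$ gives $(\Sigma^{-1})_{ii}\le1/c_0$. ∎

Write $M=|X||Y|$, and recall that $g\,m^{k-2}=\Theta(\mathrm{GS}/\varepsilon)$.

*Proof of (a).* We use the trace-norm method (Matoušek et al., 2020; Edmonds et al., 2020). Take $X=Y=[B]^d$ with $B=\lfloor(m/g)^{1/d}\rfloor$. Apart from a zero row, $A$ is the $2d$-fold tensor power of the $B\times B$ prefix-sum matrix.

That matrix has singular values $1/\big(2\sin\frac{(2j-1)\pi}{4B+2}\big)$ for $j\in[B]$ (see Matoušek et al., 2020). Their sum is at least
$$\frac{2B+1}\pi\sum_{j=1}^B\frac1{2j-1}\ge\frac B\pi\ln(2B+1).$$
Since $m/g\ge n^{1/3}$, we have $\ln(2B+1)\ge(\ln n)/(3d)$. The trace norm is multiplicative under tensor products, so
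$$M\Big(\frac{\ln n}{10d}\Big)^{2d}\le\|A\|_*\le\|A\Sigma^{1/2}\|_F\,\|\Sigma^{-1/2}\|_F\le\sqrt{M\,\mathbb E\|A\psi\|_\infty^2}\cdot\sqrt{M/c_0}.$$
Substitute this into (10). The term $O(n^{-1/2})$ is negligible because $\ln n\ge10d$. ∎

*Proof of (b).* We use product queries, in the spirit of Kasiviswanathan et al. (2010). Let $b$ be the largest power of two not exceeding $\min\{d/2,m\}$, so $b=\Omega(d)$. Let $p=\lfloor\log_2(d/(2\log_2n))\rfloor\ge1$. Choose $|X|$ and $|Y|$ to be the largest powers of two not exceeding $m$ and $m/g$. Then $M\ge m^2/(4g)$. Write
$$X=[b]\times[B_1]\times\dots\times[B_{t'}],\qquad Y=[B_{t'+1}]\times\dots\times[B_t],$$
where the $B_i$ are powers of two between $2$ and $2^p$, and
$$t\le2\lceil(\log_2n)/p\rceil=O\big(\log n/\log(d/\log n)\big).$$

Encode each factor by a standard basis vector. Each of $X$ and $Y$ needs at most $b+2^p\log_2n\le d$ coordinates. Setting a coordinate of $\bar u$ or $\bar v$ to 0 excludes one value of one factor, while setting it to 1 allows that value. Thus every product of subsets of the $t+1$ factors is a row of $A$.

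Fix $\psi$ and split it along the first factor into slices $\psi_1,\dots,\psi_b$. For independent uniform $\sigma^i\in\{\pm1\}^{B_i}$, let $R_j=\langle\psi_j,\sigma^1\otimes\dots\otimes\sigma^t\rangle$. Then $\mathbb ER_j^2=\|\psi_j\|_2^2$. Bonami's lemma states that $\mathbb ER^4\le9^t(\mathbb ER^2)^2$ for a multilinear polynomial $R$ of degree $t$ in uniform signs (O'Donnell, 2014, Chapter 9). With Hölder's inequality, it gives
$$\mathbb E|R_j|\ge3^{-t}\|\psi_j\|_2\ge3^{-t}\sqrt{b/M}\,\|\psi_j\|_2^2,$$
where the last step uses $\|\psi_j\|_2\le\sqrt{M/b}$.

So some choice of signs has $\sum_j|R_j|\ge3^{-t}\sqrt{b/M}\,\|\psi\|_2^2$. Choose $\sigma^0\in\{\pm1\}^b$ to match the signs of the $R_j$. The sum then equals $\langle\psi,\sigma^0\otimes\dots\otimes\sigma^t\rangle$. Splitting each $\sigma^i$ into its positive and negative parts writes it as a signed sum of $2^{t+1}$ entries of $A\psi$.

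Now take the expectation over $\psi$ and use $\mathbb E\|\psi\|_2^2\ge c_0M$:
$$\mathbb E\|A\psi\|_\infty\ge\tfrac12c_0\,6^{-t}\sqrt{bM}=\Omega\big(6^{-t}n\sqrt{d/g}\big).$$
For large enough $C$ we have $6^t\le\sqrt n$, so this dominates the last term of (10). Hence $\alpha=\Omega(6^{-t}\,\mathrm{GS}\cdot n\sqrt{d/\varepsilon})$, and the bound on $t$ gives the claim. ∎

## 5 Conclusion

Range subgraph counts can be released under pure edge or node privacy with error governed by the down sensitivity of the input, in any dimension. Under edge privacy and constant $\varepsilon$, the worst-case overhead over the global sensitivity passes from $n^{o(1)}$ to $n^{1\pm o(1)}\sqrt d$ at $d=\Theta(\log n)$. Our bounds do not determine its exponent when $d/\log n$ is a constant. The running time is a polynomial of high degree, and we do not claim that the algorithm is practical.

## A Proof of Lemma 3.2

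### A.1 The range tree family

We use the classical range tree recursion (Bentley, 1980; Monier, 1980). Write $\binom j{\le D}=\sum_{i\le D}\binom ji$.

**Lemma A.1.** *Let $X$ consist of at most $2^j$ labeled points in $\mathbb R^D$. There is an indexed family of subsets of $X$ such that each point lies in at most $\binom j{\le D}$ members, and each set $\{u\in X:u\le\bar u\}$ is a disjoint union of at most $\binom j{\le D}$ members. The family and the decompositions are computable in time polynomial in $2^j$ and $D$.*

*Proof.* If $j=0$ or $D=0$, take $\{X\}$. Otherwise sort by the last coordinate and split $X$ into a lower part $X_0$ and an upper part $X_1$, each of size at most $2^{j-1}$. Combine three recursively built families: those for $X_0$ and $X_1$ in dimension $D$, and that for $X_0$ with its last coordinate dropped.

If some point of $X_0$ violates the last constraint of a query, then all of $X_1$ does, and the first family suffices. Otherwise that constraint is vacuous on $X_0$, and we use the second and third families. Both bounds follow from $\binom{j-1}{\le D}+\binom{j-1}{\le D-1}=\binom j{\le D}$. The recursion makes $O(3^j)$ calls. ∎

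Following the projection of Anonymous, map each $C\in U$ to the point of $\mathbb R^{2d}$ with coordinates $\max_v\mathbf a_i(v)$ and $-\min_v\mathbf a_i(v)$, for $i\in[d]$, where $v$ ranges over the vertices of $C$. Each $\chi_q$ is then the indicator of a set of the form in Lemma A.1.

Let $R$ be the incidence matrix of the family for $j=h$ and $D=2d$. Let $p_x$ be the Gaussian distribution $N(Rx,\sigma^2I)$ with $\sigma^2=\Gamma/\kappa$. Absorbing its normalizing constant into the base measure gives
$$L_y(x)=-\frac{\|y-Rx\|_2^2}{2\sigma^2}.$$
Each column of $R$ has at most $\Gamma$ ones, so the family is flat.

To answer $q$, sum the at most $\Gamma$ coordinates of $y$ in its decomposition. The error is a centered Gaussian of variance at most $\Gamma^2/\kappa$. It exceeds $\Gamma\sqrt{2\lambda/\kappa}=\alpha_1$ in absolute value with probability at most $2e^{-\lambda}$. A union bound over $Q$ proves part (a). ∎

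### A.2 The multiplicative weights family

This is the selection-only process of Fitzsimons (2026), with the curvature bound of Zou (2026). Add a dummy coordinate $\star$ to $U$, on which every $\chi_q$ is zero. Let $\mathcal S=\{\pm\chi_q:q\in Q\}$ and set
$$T=\max\{1,\lceil\theta F/\lambda\rceil\},\qquad\eta=\sqrt{\kappa/T},\qquad\gamma=\sqrt{2\Lambda/T}.$$
Start with the uniform distribution $\mu_1$ on $U\cup\{\star\}$. In round $t\le T$, draw $v_t\in\mathcal S$ with probability proportional to $\exp(\eta\langle v_t,x-F\mu_t\rangle)$. Then set $\mu_{t+1}(C)\propto\mu_t(C)e^{\gamma v_t(C)}$.

Let $p_x$ be the law of $y=(v_1,\dots,v_T)$. The distributions $\mu_t$ are determined by $y$. The decoder returns $\langle\chi_q,\hat x\rangle$, where $\hat x=\frac FT\sum_t\mu_t$.

*Flatness.* For fixed $y$, each round contributes to $L_y(x)$ an affine function minus a log-sum-exp of affine functions. Its Hessian is $-\eta^2$ times the covariance matrix of a random vector in $[-1,1]^U$. Thus $L_y$ is concave and $\partial^2L_y/\partial x_C^2\ge-T\eta^2=-\kappa$. It is nonpositive because $p_x$ is a probability mass function.

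*Accuracy.* Let $x\ge0$ with $\|x\|_1\le F$. If $\theta F<\lambda$, the true and estimated answers both lie in $[0,F]$, and $F\le\alpha_2$. So assume $\theta F\ge\lambda$. Then $\theta F/\lambda\le T\le2\theta F/\lambda$.

Extend $x/F$ to a probability distribution $\mu$ by putting the missing mass on $\star$. Since $\ln(|U|+1)\le\Lambda$, Hoeffding's lemma gives
$$\gamma\sum_t\langle v_t,\mu\rangle-\Lambda\le\ln\mathbb E_{\mu_1}e^{\gamma\sum_tv_t}=\sum_t\ln\mathbb E_{\mu_t}e^{\gamma v_t}\le\gamma\sum_t\langle v_t,\mu_t\rangle+\frac{T\gamma^2}2 .$$
Hence $\frac1T\sum_t\langle v_t,x-F\mu_t\rangle\le F\sqrt{2\Lambda/T}$.

Let $\zeta_t=\max_{v\in\mathcal S}\langle v,x-F\mu_t\rangle-\langle v_t,x-F\mu_t\rangle$. Given the past, a candidate with gap $\zeta$ is drawn with probability at most $e^{-\eta\zeta}$. Therefore $\mathbb E\exp(\eta\sum_t\zeta_t)\le(2|Q|)^T$. By Markov's inequality, $\frac1T\sum_t\zeta_t\le\lambda/\eta$ except with probability at most $n^{-8}$. When this bound holds, convexity of the maximum gives
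$$\max_{q\in Q}|\langle\chi_q,x-\hat x\rangle|\le F\sqrt{\frac{2\Lambda}T}+\frac{\lambda\sqrt{2\Lambda T}}\theta\le(\sqrt2+2)\sqrt{\frac{F\lambda\Lambda}\theta}\le\alpha_2 .$$
This proves part (b). ∎
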